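# Learning the Full Parity from Gaussian Initialisation: Trading Alignment for Step Size and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a network be aligned with its target at initialisation for noisy gradient descent to learn it? The parity of all $D$ input bits is the standard test case. Gaussian neurons have exponentially small alignment with it, and this has been conjectured to prevent learning. The prediction is known to hold for the correlation loss. We show that it fails for the squared loss.

A fully connected two-layer $\tanh$ network with i.i.d. Gaussian input weights learns the full parity to any inverse-polynomial error in polynomial time. All parameters are trained together, using population gradients with inverse-polynomial noise and one deterministic sequence of scalar step sizes. Our main technical result shows that a cycle of four step sizes makes the label-independent part of the gradient equalise the magnitudes of the weights. Gaussian neurons thereby become majority neurons. The same mechanism, in even dimension, weakly learns every target with a noticeable Fourier coefficient of degree $O(1)$ or $D-O(1)$.

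## 1 Introduction

Statistical-query lower bounds explain why a large class of parities is hard to learn. They say nothing about the full parity $\chi(x)=\prod_{i=1}^D x_i$, whose orbit under coordinate permutations and reflections is just $\{\pm\chi\}$. To treat fixed targets, Abbe and Sandon [1] asked whether a negligible correlation between the target and the initial network already rules out learning.

Abbe, Cornacchia, Hązła and Marquis [2] proved this for targets padded with irrelevant coordinates. They conjectured that small initial alignment also makes the full parity itself unlearnable. They further asked whether, under Gaussian initialisation, a target can be learnable while its padded version is not. Hardness of the full parity was later proved for the correlation loss [3, 4], and its extension to other losses was left open.

Two related observations appear in Singh, De Llanza and Buckley [5]. The response of a neuron to a parity depends, up to sign, only on its *unsigned* weights $|w|$. Moreover, an uninformative initial representation is permanent for learners that move only in response to label correlations. The squared loss does not define such a learner, because it contains the label-free term $\frac12\mathbb E f^2$. This term is invariant under sign reflections, so it induces its own dynamics on the unsigned representation. We show that these dynamics can be steered to the point where the full parity is visible.

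### 1.1 Modelling Approach

Let $x$ be uniform on $\{\pm1\}^D$, let $\tilde x=(1,x)$ have coordinates $0,\dots,D$, and let $y:\{\pm1\}^D\to[-1,1]$ be the target. The network and loss are

$$
f(x;\theta)=\sum_{j=1}^P a_j\tanh(w_j\cdot\tilde x),\qquad \mathcal L(\theta)=\tfrac12\mathbb E(f-y)^2 .
$$

All parameters follow noisy gradient descent,

$$
\theta^{t+1}=\theta^t-\eta_t\big(\nabla\mathcal L(\theta^t)+\xi^t\big),\qquad \xi^t\sim N(0,\tau^2\mathrm{Id})\ \text{independently}. \tag{1}
$$

As in [1], the step sizes may vary with time. They are positive scalars fixed in advance. We use no clipping, projection or layerwise training.

The input weights are i.i.d. $N(0,s^2)$. The biases $w_{j,0}$ are either drawn in the same way or set to zero. We write $I=\{0,\dots,D\}$ in the first case and $I=\{1,\dots,D\}$ in the second, and put $n=|I|$.

The readout is $a^0=\alpha g$, independent of the first layer. It is *i.i.d.* if $g\sim N(0,\mathrm{Id}_P)$, and *normalised* if this vector is rescaled to have length $\sqrt P$. A configuration is *polynomial* if $P$, the number of steps $T$, and $s^{\pm1},\alpha^{\pm1},\tau^{-1},\eta_t^{\pm1}$ are bounded by a polynomial in $D$.

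### 1.2 Summary of Results

**Learning without alignment.** For each fixed $k$, a polynomial configuration with normalised readout achieves

$$
\boxed{\ \mathbb E_x\big(f(x;\theta^T)-\chi(x)\big)^2\le D^{-k}\ }
$$

with probability at least $1-D^{-k}$ (Theorem 2). Its initial alignment and its gradient alignment are both at most $\mathrm{poly}(D)\,2^{-D}$. Changing only the loss, to the correlation loss, leaves an exponentially small advantage (Proposition 5).

**General targets.** For even $D$, a network with i.i.d. Gaussian entries in each layer performs as well as a random majority neuron $M_\sigma(x)=\operatorname{sgn}(\sigma\cdot\tilde x)$, on every target:

$$
\boxed{\ \mathbb E\big[y\operatorname{sgn}f(\cdot\,;\theta^T)\big]\ \ge\ \mathbb E_\sigma\big|\mathbb E_x[yM_\sigma]\big|-D^{-k}\ }
$$

(Theorem 3). For the full parity the right side is $\Theta(D^{-1/2})$.

These results disprove the conjecture of [2] in the model (1). They also show that the gradient-alignment criterion of [3] does not extend to the squared loss in that model. The parity of $D$ out of $2D$ bits is hard for fully connected networks [1, 2], so they give a Gaussian example of the separation between a target and its padded version.

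### 1.3 Dynamical Interpretation of Unsigned Weights

Consider one neuron with small weights and no label. Its loss is

$$
\tfrac12\mathbb E\tanh^2(w\cdot \tilde x)=\tfrac12\|w\|^2-\|w\|^4+\tfrac23\sum_iw_i^4+\cdots .
$$

The last displayed term would be absent for Gaussian inputs. It is the first term that distinguishes the coordinate axes.

A step of size close to one cancels the linear part of the gradient, and a subsequent large step restores the scale. After rescaling, and up to a global sign, the pair acts as

$$
z_i\longmapsto z_i\Big(1+B\big(\|z\|^2-1-\tfrac23z_i^2\big)\Big),
$$

where the step sizes determine $B$. A positive $B$ equalises the magnitudes $|z_i|$, but it also multiplies small errors in the radius by $1+2B$.

For infinitesimal $B$, equalisation and radial stability are in conflict. Finite steps separate them. Alternating $B=1$ with $B=-\frac12$ gives a positive sum of the $B$'s and a zero product of the radial multipliers. Most of the proof shows that a wide, noisy, jointly trained network follows this map for $O(D\log D)$ cycles.

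### 1.4 Related Work

**Fixed parities and initialisation.** The full parity is learnable from a designed symmetric initialisation [6] and weakly learnable from Rademacher weights [7]. Abbe, Cornacchia, Hązła and Kougang-Yombi [3] obtain strong learning from Rademacher weights with Gaussian perturbations of relative size $O(1/D)$. They also prove hardness from Gaussian weights under the correlation loss. Shoshani and Shamir [4] prove hardness of fixed parities for ReLU networks under the linear loss, and for one ReLU neuron under the squared loss. These positive results all start with nearly equal weight magnitudes. Here training produces them.

**Learning beyond the initial features.** Malach et al. [8] show that a nonzero initial output can let gradient descent succeed where the tangent kernel has no advantage. This is the closest conceptual precedent. Their construction uses a designed model and input distribution, and the simulation theorems of [1, 9] likewise use designed architectures. Our inputs are uniform and our network is fully connected.

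**Fourth moments and large steps.** The use of fourth moments to find the axes of a cube comes from independent component analysis [10, 11]. We move towards the diagonals instead. Our radial correction is the classical Newton–Schulz iteration. Rank-one updates produced by a large gradient step are studied in [12]. The use of majority neurons to expose parities follows [7, 13].

## 2 Main Results

Throughout, $k\ge1$ is a fixed integer and $D$ is sufficiently large.

### 2.1 A Gaussian–Majority Transfer

Given a working radius $r$ and a final scale $K$, the *flattening schedule* is $\eta_t=h_t/(P\alpha^2)$, where $h_t$ runs through

$$
\frac{r\sqrt P}{2s\sqrt{3n}},\qquad
\underbrace{1,\ \ \frac1{r^2},\ \ 1+3r^2,\ \ \frac1{2r^2}}_{\text{repeated }N\text{ times}},\qquad
\frac{2K\sqrt{3n}}{r}, \tag{2}
$$

and $N=\lceil(40k+120)\,n\log D\rceil+2$.

**Proposition 1 (Gaussian–majority transfer).** *There are an absolute constant $c_0\ge1$ and a constant $c_k\ge\max\{c_0,k,5\}$ with the following property. Consider a polynomial configuration satisfying*

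$$
P\ge D,\quad \alpha\ge D^{c_0},\quad r\le D^{-c_k},\quad 1\le K\le\alpha^2r^{-1/2},\quad s=r^3/P,\quad \tau\le s^3/K .
$$

*Assume also that*

1. *the readout is normalised, or it is i.i.d. and $P\ge r^{-5}$;*
2. *$y=\chi$, or $\alpha\ge s^{-3}$.*

*Then the initialisation determines a vector $\sigma$, uniform on $\{\pm1\}^I$ and zero outside $I$, such that with probability at least $1-D^{-k}$ the schedule (2) ends with*

$$
\|w_j-K'g_j\sigma\|_1\le D^{-k}(K|g_j|+1),\qquad |a_j/\alpha-g_j|\le D^{-k}\qquad\text{for all }j,
$$

*where $K'=(1+o(1))K$.*

Thus all unsigned weight vectors approach a common diagonal. The labels play no role in this phase.

### 2.2 Learning the Full Parity

The parity is a function of $\sigma\cdot\tilde x$ for every sign pattern $\sigma$. Two further gradient steps spread the thresholds of the neurons across the values of this sum and saturate the first layer. The remaining training is then a least-squares problem, up to exponentially small errors.

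**Theorem 2 (Strong learning).** *There is a polynomial configuration with normalised readout such that (1), with $y=\chi$, satisfies*

$$
\mathbb E_x\big(f(x;\theta^T)-\chi(x)\big)^2\le D^{-k}
$$

*with probability at least $1-D^{-k}$. The initial biases are Gaussian for odd $D$ and zero for even $D$.*

### 2.3 Weak Learning of General Targets

Normalising the readout fixes the curvature that the steps in (2) must cancel. At larger width, concentration does this automatically.

**Theorem 3 (Independent Gaussian layers).** *Let $D$ be even. There is a polynomial configuration with Gaussian biases and i.i.d. readout such that, for every $y:\{\pm1\}^D\to[-1,1]$,*

$$
\mathbb E\big[y(x)\operatorname{sgn}f(x;\theta^T)\big]\ge\mathbb E_\sigma\big|\mathbb E_x[yM_\sigma]\big|-D^{-k},
$$

*where $\sigma$ is uniform on $\{\pm1\}^{D+1}$.*

**Corollary 4.** *For every $C$ there is a $k$ for which this configuration achieves inverse-polynomial correlation with every target that has*

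$$
|\hat y(S)|\ge D^{-C}\quad\text{for some $S$ with }\min\{|S|,D-|S|\}\le C .
$$

*For $y=\chi$, the correlation is at least $(1-o(1))\sqrt{2/(\pi D)}$.*

Abbe and Boix-Adserà [7] identified this Fourier condition as the criterion for weak learning by fully connected networks when the symmetric initialisation may be chosen freely. Corollary 4 shows that Gaussian weights already reach its high-degree half.

### 2.4 Alignment and the Correlation Loss

The initial alignment of [2] is the largest expected squared correlation of a neuron with $\chi$. For both losses considered here, the gradient alignment of [3] is $\mathbb E_{\theta^0}\|\mathbb E_x[\chi\nabla_\theta f]\|^2$.

**Proposition 5.** *In every polynomial configuration, both alignments are at most $\mathrm{poly}(D)\,2^{-D}$. If $\mathcal L$ in (1) is replaced by $-\mathbb E[\chi f]$, then*

$$
\big|\mathbb E[\chi\operatorname{sgn}f(\cdot\,;\theta^T)]\big|\le\mathrm{poly}(D)\,2^{-D/2}.
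$$

The second statement adapts the argument of [3, 4] to our network. It shows that the variances and the schedule give no advantage without the squared loss.

## 3 Discussion

Initial alignment describes the representation at one instant. It controls the whole trajectory under the correlation loss because, without labels, Gaussian weights remain Gaussian. Under the squared loss, the input distribution alone can carry the weights to a region that the initialisation almost never visits.

### 3.1 Limitations and Future Directions

**Hyperparameters.** The schedule is finely tuned and includes very large steps. The first-layer variance is much smaller than the value $1/D$ used in [2], the readout variance is large, and the polynomial exponents have not been optimised. The theorems rule out a hardness principle based on alignment alone. They do not decide what happens with customary variances and a constant step size.

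**Activation.** The proof uses the cubic term of $\tanh$ at the origin and its saturation at infinity. The squared-loss question for ReLU networks remains open.

### 3.2 Conclusion

Gaussian initialisation does not prevent noisy gradient descent from learning the full parity. A lower bound for a fixed target must account for the representations that training can construct before the labels have any effect.

## Appendix A. Preliminaries

Appendices A and B work under the hypotheses of Proposition 1. We write $O^*(u)$ for a scalar or vector of norm at most $D^Cu$, where **$C$ is absolute**. In particular, $C$ does not depend on $k,P,\alpha,K$ or $r$. Angle brackets denote averages over neurons, and $\mu=\langle g^4\rangle$.

### A.1 The Initial Event

Define $Z$ by $\langle gw^0\rangle=s\sqrt{\langle g^2\rangle/P}\,Z$. Conditionally on $g$, this is a standard Gaussian vector on the coordinates $I$. Gaussian tail and moment bounds show that, outside an event of probability $O(D^{-k-1})$,

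$$
\max_j|g_j|\le D,\qquad \max_{j,i}|w^0_{j,i}|\le Ds,\qquad |\langle g^2\rangle-1|\le r^2D^{-2},\qquad|\mu-3|\le D^{-1/4},
$$

$$
\big|\|Z\|^2/n-1\big|\le D^{-1/4},\qquad D^{-k-2}\le|Z_i|\le\log D\quad(i\in I),
$$

and every noise entry has magnitude at most $D\tau$. The bound on $\langle g^2\rangle$ uses hypothesis 1. We work on this event.

### A.2 Rescaled Dynamics

Put

$$
c_j=a_j/\alpha,\qquad F=\langle c\tanh(w\cdot\tilde x)\rangle=\frac{f}{P\alpha},\qquad v=\langle cw\rangle,\qquad \delta_j=w_j-g_jv,\qquad z=\frac{2\sqrt\mu}{r}\,v .
$$

**Lemma 6.** *If $\max_j\|w_j\|_1\le\frac12$, a step of size $h/(P\alpha^2)$ has the form*

$$
w_j'=w_j-hc_jG_j+O^*(h\tau),\qquad G_j=\mathbb E\big[F\operatorname{sech}^2(w_j\cdot\tilde x)\,\tilde x\big]+O^*(s^3),
$$

$$
c_j'=c_j-h\alpha^{-2}\big(\mathbb E[F\tanh(w_j\cdot\tilde x)]+O^*(s^3)\big).
$$

*Proof.* Differentiation gives these formulas, apart from the label terms

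$$
(P\alpha)^{-1}\mathbb E[y\operatorname{sech}^2(w_j\cdot\tilde x)\tilde x]\qquad\text{and}\qquad(P\alpha)^{-1}\mathbb E[y\tanh(w_j\cdot\tilde x)].
$$

If $\alpha\ge s^{-3}$, both are $O^*(s^3)$. Suppose instead that $y=\chi$. Each $\chi\tilde x_i$ is orthogonal to polynomials of degree below $D-1$. The Taylor coefficients of $\tanh$ and $\operatorname{sech}^2$ are bounded, since their radius of convergence is $\pi/2$. Each coordinate of the label terms is therefore $O(2^{-D})\le s^3$. ∎

## Appendix B. Gaussian–Majority Transfer

### B.1 Reduction to One Vector

Call a state *admissible* if

$$
\|z\|\le2,\qquad\max_j\|\delta_j\|\le r^{5/2},\qquad\max_j|c_j-g_j|\le r^2D^{-2}.
$$

**Lemma 7 (Cancellation and amplification).** *Let $(b,\lambda)$ be $(0,1)$ or $(3,\frac12)$. From an admissible state, take a step with $h=1+br^2$ and then one with $h=\lambda r^{-2}$. The result satisfies*

$$
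z_i''=-\lambda z_i\big(\|z\|^2-b+\epsilon-\tfrac23z_i^2\big)+O^*(r^{3/2}),
$$

*where $\epsilon=O(D^{-2})$ does not depend on $i$. Moreover, $\delta_j''=\delta_j+O^*(r^3)$ and $c_j''=c_j+O^*(r^2\alpha^{-2})$.*

*Proof.* Let $u=v\cdot\tilde x=O^*(r)$. Since $w_j\cdot\tilde x=g_ju+O^*(r^{5/2})$, Taylor expansion gives

$$
F=u-\tfrac\mu3u^3+O^*(r^{9/2}),\qquad \operatorname{sech}^2(w_j\cdot\tilde x)=1-g_j^2u^2+O^*(r^{7/2}).
$$

The linear term of $F$ is exactly $u$ by the definition of $v$. Set $H=\mathbb E[u^3\tilde x]$. Its integrand is even in $\tilde x$, so we may treat $\tilde x_0$ as a further independent sign. Hence

$$
H_i=v_i(3\|v\|^2-2v_i^2),\qquad G_j=v-(\tfrac\mu3+g_j^2)H+O^*(r^{9/2}). \tag{3}
$$

In the first step, $g_j-hc_j=O^*(r^2)$. Lemma 6 therefore gives

$$
w_j'=\delta_j+O^*(r^3),\qquad c_j'=c_j+O^*(r^2\alpha^{-2}).
$$

It follows that

$$
v'=\langle cw'\rangle+O^*(r^{9/2})=(1-h\langle c^2\rangle)v+\tfrac43\mu H+O^*(r^{9/2}).
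$$

Admissibility gives $\langle c^2\rangle=1+O(r^2D^{-2})$, so

$$
z_i'=r^2z_i\big(\|z\|^2-b+\epsilon-\tfrac23z_i^2\big)+O^*(r^{7/2}). \tag{4}
$$

In particular, $v'=O^*(r^3)$ and $w_j'=O^*(r^{5/2})$.

At this new state, $F=v'\cdot\tilde x+O^*(r^{15/2})$ and $G_j=v'+O^*(r^{15/2})$. With $h=\lambda r^{-2}$ and $c_j'-g_j=O^*(r^2)$, the second step gives

$$
w_j''=w_j'-hg_jv'+O^*(r^3),\qquad c_j''=c_j'+O^*(r^{7/2}\alpha^{-2}).
$$

Averaging against $c''$, and using $\langle c'w'\rangle=v'$ and $\langle c'g\rangle=1+O^*(r^2)$, yields $v''=-hv'+O^*(r^3)$. Thus $\delta_j''=w_j'+O^*(r^3)=\delta_j+O^*(r^3)$. Multiplying (4) by $-h$ gives the formula for $z''$. ∎

### B.2 Contraction of the Unsigned Weights

Up to a global sign, one cycle consists of the two maps

$$
\bar z_i=z_i\big(A_1-\tfrac23z_i^2\big)+\zeta_i,\qquad z_i'=\bar z_i\big(A_2+\tfrac13\bar z_i^2\big)+\zeta_i', \tag{5}
$$

where

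$$
\big|A_1-\|z\|^2\big|\le D^{-1},\qquad\big|A_2-\tfrac12(3-\|\bar z\|^2)\big|\le D^{-1},\qquad|\zeta_i|,|\zeta_i'|\le r .
$$

**Lemma 8 (Flattening).** *Suppose that initially*

$$
\big|\|z\|^2-1\big|\le D^{-1/5},\qquad D^{-k-3}\le|z_i|\le D^{-1/3}\ \ (i\in I),\qquad|z_i|\le r\ \ (i\notin I).
$$

*If $c_k$ is large enough, all vectors arising in $N$ cycles of (5) have norm $1+o(1)$, and the signs on $I$ do not change. At the end, for some $\rho=(1+o(1))n^{-1/2}$,*

$$
|z_i|=\rho\big(\mathbf 1_{i\in I}+O(D^{-k-2})\big)\qquad\text{for all }i .
$$

*Proof.* Let $q_+$ and $q_-$ be the largest and smallest values of $z_i^2$ on $I$. Put $\Lambda=\log(q_+/q_-)$ and $\Lambda_0=(2k+6)\log D$. Initially $\Lambda\le\Lambda_0$. We maintain four conditions at the start of each cycle:

- (i) $\big|\|z\|^2-1\big|\le D^{-1/5}$;
- (ii) $q_+/\|z\|^2\le2D^{-2/3}$;
- (iii) $\Lambda\le\Lambda_0+1$;
- (iv) $z_0^2\le1/(4n)$ if $0\notin I$.

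They imply $q_+\ge1/(2n)$ and $D^{-2k-8}\le q_-\le2/n$.

*The radius.* We have $Y:=\|\bar z\|^2=1+O(D^{-1/5})$ and

$$
\|z'\|^2=\tfrac14Y(3-Y)^2+O(D^{-2/3})=1+O(D^{-2/5}).
$$

This preserves (i).

*The coordinate multipliers.* Composing (5) gives

$$
z_i'=A_1A_2\,z_i\,e^{\varphi(z_i^2)}+O(r),\qquad
\varphi(q)=\log\Big(1-\frac{2q}{3A_1}\Big)+\log\Big(1+\frac{q(A_1-2q/3)^2}{3A_2}\Big).
$$

Since $A_1,A_2=1+o(1)$, we have $\varphi'=-\frac13+o(1)\in[-\frac12,-\frac14]$ on $[0,q_+]$. Also, $\sqrt q\,e^{\varphi(q)}$ is increasing there. Apart from the $O(r)$ error, magnitudes therefore keep their order, and the largest receives the smallest multiplier. So $q_+/\|z\|^2$ increases by at most $O(r\sqrt D)$ per cycle, which preserves (ii). The lower bound on $q_-$ shows that the errors cannot change a sign on $I$.

*The spread.* The same formula gives

$$
\Lambda'\le\Lambda-\tfrac12(q_+-q_-)+O(rD^{k+4})\le\Lambda-\frac{\min\{\Lambda,1\}}{8n}+O(rD^{k+4}), \tag{6}
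$$

where we used $q_+-q_-=q_+(1-e^{-\Lambda})$. This preserves (iii). After $\lceil16n\Lambda_0\rceil$ cycles, $\Lambda\le1$. After $\lceil8(k+3)n\log D\rceil$ further cycles, and from then on,

$$
\Lambda\le D^{-k-3}+O(nrD^{k+4})\le D^{-k-2}.
$$

*A zero initial bias.* If $0\notin I$, put $\iota=|z_0|/\sqrt{q_+}$. Then

$$
\iota'\le e^{q_+/2}\iota+O(r\sqrt D).
$$

Summing the first inequality in (6) and using $q_-\le2/n$ shows that the sum of $q_+$ over the cycles is at most $2\Lambda_0+1+2N/n=O_k(\log D)$. Hence $\iota\le rD^{O_k(1)}\le D^{-k-2}$ throughout. This preserves (iv).

The conclusion follows with $\rho=\sqrt{q_+}$. ∎

### B.3 Main Transfer Result

*Proof of Proposition 1.* Initially $w_j=O^*(s)$, so $G_j=v+O^*(s^3)$. The first step in (2) has $h\le r\sqrt P/s$ and $s=r^3/P$. It therefore gives

$$
w_j'=-hg_jv+O^*(r^3),\qquad c_j'=g_j+O^*(r^4\alpha^{-2}),\qquad hv=\frac{r\sqrt{\langle g^2\rangle}}{2\sqrt{3n}}\,Z .
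$$

Consequently $\delta_j'=O^*(r^3)$ and

$$
z'=-\sqrt{\mu/(3n)}\,Z+O^*(r^2).
$$

This state is admissible and satisfies the hypotheses of Lemma 8.

Now apply Lemmas 7 and 8 inductively. Since $N\le D^2$, the accumulated changes satisfy

$$
\delta_j=O^*(r^3),\qquad c_j-g_j=O^*(r^2\alpha^{-2}).
$$

The first bound is below $r^{5/2}$ when $c_k$ is large. The second is below $r^2D^{-2}$ when $c_0$ is a large absolute constant. Lemma 8 keeps $\|z\|\le2$, so admissibility persists. The error $O^*(r^{3/2})$ in Lemma 7 is at most $r$, as (5) requires.

For the last step, put $h=2K\sqrt{3n}/r$ and $K'=K\rho\sqrt{3n/\mu}$. Lemma 8 gives, coordinatewise,

$$
-hv=K'\big(\sigma+O(D^{-k-2})\big),
$$

where $\sigma=\pm\operatorname{sgn}Z$ with a deterministic choice of sign. By (3) and Lemma 6,

$$
w_j'=-hg_jv+K|g_j|\,O^*(r^2)+O^*\big(r+Kr^2\alpha^{-2}+K\tau/r\big),\qquad c_j'=g_j+O^*(Kr\alpha^{-2}).
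$$

The conditions $K\le\alpha^2r^{-1/2}$ and $\tau\le s^3/K$ give the stated bounds. ∎

## Appendix C. Upper Bounds

### C.1 Fitting a Saturated Network

**Lemma 9.** *Suppose $|w_j\cdot\tilde x|\ge D$ for all $j$ and $x$, and put $\phi_j=\operatorname{sgn}(w_j\cdot\tilde x)$. Let $f^*=\sum_ja_j^*\phi_j$ be the orthogonal projection of $y$ onto their span. Suppose $\|a\|,\|a^*\|\le A$, with $A\ge1$ and $P$ polynomial in $D$.*

*Run $T'=\lceil16PA^2D^{2k}\rceil$ steps of size $1/P$, with noise entries at most $D\tau\le D^{-k}/(4T')$. Then the $\phi_j$ do not change, all preactivations keep magnitude at least $D/2$, $\|a\|\le3A+1$, and finally $\|f-f^*\|_{L_2}\le D^{-k}$.*

*Proof.* The Gram matrix $\Gamma$ of the $\phi_j$ satisfies $0\preceq\Gamma\preceq P\,\mathrm{Id}$. Exact gradient descent on these features multiplies $a-a^*$ by $\mathrm{Id}-\Gamma/P$. Since $\lambda(1-\lambda/P)^{2T'}\le P/T'$ on $[0,P]$, its final $L_2$ error is at most $2A\sqrt{P/T'}\le D^{-k}/2$.

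In the actual run, suppose the stated bounds on the preactivations and on $\|a\|$ have held so far. Then $\tanh$ differs from $\operatorname{sgn}$ by $O(e^{-D})$, and $\operatorname{sech}^2=O(e^{-D})$. Each gradient coordinate thus differs from that of the fixed-feature problem by at most $E=D\tau+\mathrm{poly}(D)e^{-D}$.

Each $w_j$ moves by at most $(D+1)T'E\le1$ in $\ell_1$. Since $\mathrm{Id}-\Gamma/P$ is nonexpansive, the readout deviates from the exact iterate by at most $T'E/\sqrt P$. These estimates close the induction. The outputs differ by at most $T'E+\mathrm{poly}(D)e^{-D}\le D^{-k}/2$. ∎

### C.2 Spreading the Thresholds

*Proof of Theorem 2.* The choice of biases makes $n$ even. Set

$$
\alpha=D^{c_0},\qquad P=\lceil\alpha D^{k+6}\rceil,\qquad K=P^8 .
$$

Apply Proposition 1 with an accuracy exponent $k_1>k$ fixed below, and with $r=\min\{D^{-c_{k_1}},K^{-2}\}$. The noise level $\tau$ is chosen last.

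Except with probability $O(1/P)$, we also have $P^{-2}\le|g_j|\le D$ for all $j$ and $\langle|g|\rangle=\sqrt{2/\pi}+o(1)$. With the same probability, every subinterval of $[\frac12,1]$ of length $D^{-4}$ contains some $|g_j|$.

**The central slice.** Put $\ell=\sigma\cdot\tilde x$. It takes $D+1$ consecutive even values, and

$$
\chi=(-1)^{(n-\ell)/2}\prod_{i\in I}\sigma_i .
$$

The slice $\{\ell=0\}$ has probability $p\asymp D^{-1/2}$, independently of $\sigma$. Let $\chi_0$ be the value of $\chi$ on it, and let $e=\mathbb E[\tilde x\mid\ell=0]$. Exchangeability of the $\sigma_ix_i$ gives

$$
e\cdot\tilde x=\kappa-\nu\ell,\qquad
(\kappa,\nu)=\begin{cases}(1,0),&D\text{ even},\\(1+1/D,\ \sigma_0/D),&D\text{ odd}.\end{cases}
$$

Take two further steps, of sizes

$$
\gamma_1/P\qquad\text{and}\qquad\gamma_2KD^3/(\alpha^3p^2).
$$

For now, $\gamma_1\in[0.9,1]$ and $\gamma_2\in[1,2]$ are independent and uniform.

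We compute these steps from the ideal state $a_j=\alpha g_j$, $w_j=K'g_j\sigma$, without noise. Off the slice, all preactivations at both gradient evaluations exceed $D$ in magnitude. There we replace $\tanh$ by $\operatorname{sgn}$ and $\operatorname{sech}^2$ by zero, at cost $O(e^{-D})$.

The parameters, the step sizes, and the first two derivatives of $\mathcal L$ near these states are bounded by $P^{O(1)}$, with an absolute exponent. Two steps therefore amplify errors by at most $P^{O(1)}$. For large $k_1$ and small inverse-polynomial $\tau$, the actual result is within $1$ in $\ell_1$ of the computed one.

**First step.** The output is $\alpha P\langle|g|\rangle\operatorname{sgn}\ell$, with $\operatorname{sgn}0=0$. Only the slice contributes to the first-layer gradient, and the residual there is $-\chi_0$. The new state is

$$
a_j=\alpha(g_j-\vartheta\operatorname{sgn}g_j),\qquad w_j=g_j(K'\sigma+\beta e),
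$$

where

$$
\vartheta=\gamma_1\Big((1-p)\langle|g|\rangle-\frac{\mathbb E[\chi\operatorname{sgn}\ell]}{\alpha P}\Big)\in[0.71,0.81],\qquad
\beta=\frac{\gamma_1\alpha p\chi_0}{P},\qquad|\beta|\le D^{-6}.
$$

**Second step.** The residual on the slice is now the constant

$$
R=\sum_ja_j\tanh(g_j\beta\kappa)-\chi_0=\gamma_1\alpha^2p\chi_0\Big(1-\frac{2\gamma_1}{\pi}+o(1)\Big).
$$

The gradient in $w_j$ is $a_jpR\operatorname{sech}^2(g_j\beta\kappa)\,e$. After the step, $\|a\|\le P^{O(1)}$ and

$$
w_j\cdot\tilde x=K'g_j\big(\ell+\omega(|g_j|)(\kappa-\nu\ell)\big), \tag{7}
$$

where

$$
\omega(q)=\frac{\beta}{K'}-\gamma_2\Omega\Big(1-\frac\vartheta q\Big)\operatorname{sech}^2(q\beta\kappa),\qquad
\Omega=\frac{KD^3R}{K'\alpha^2p},\qquad|\Omega|\asymp D^3 .
$$

**Every neuron saturates.** Condition on the run before these two steps. Then $\vartheta$ is uniform on an interval of length at least $0.07$. Except with probability $O(1/P)$, we have $\big||g_j|-\vartheta\big|\ge P^{-2}$ for all $j$.

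Fix such a $\gamma_1$, a neuron $j$ and a value of $\ell$. If $\kappa-\nu\ell=0$, the bracket in (7) has magnitude $D+1$. Otherwise $|\kappa-\nu\ell|\ge1/D$, and the bracket is affine in $\gamma_2$ with slope at least $P^{-2}$ in magnitude. It then has magnitude below $P^{-5}$ with probability at most $2P^{-3}$.

A union bound over the $P(D+1)$ pairs shows that, except with probability $O(1/P)$, all preactivations in (7) have magnitude at least $K'P^{-7}\ge D+1$. The actual preactivations have the same signs and magnitude at least $D$.

**Every threshold occurs.** Let $m$ be the midpoint of two consecutive values of $\ell$. When $D$ is even, also allow $m=D+1$. Then $1/D\le\kappa-\nu m\le3$. The number $\omega_m=-m/(\kappa-\nu m)$ satisfies

$$
|\omega_m|\le D^2,\qquad1-\nu\omega_m=\frac{\kappa}{\kappa-\nu m}\ge\frac12 .
$$

On $[\frac12,1]$, the factor $1-\vartheta/q$ runs from below $-0.4$ to above $0.18$. Hence $\omega$ covers $[-D^2,D^2]$ there, with Lipschitz constant $O(D^3)$. Some neuron therefore has $|\omega(|g_j|)-\omega_m|\le0.1$. For that neuron, the bracket in (7) equals

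$$
(1-\nu\omega)(\ell-m)+(\omega-\omega_m)(\kappa-\nu m).
$$

Here $1-\nu\omega\ge0.4$ and $|\ell-m|\ge1$, while the second term has magnitude at most $0.3$. Its saturated feature is thus $\pm\operatorname{sgn}(\ell-m)$.

**Fitting.** Since $\chi$ alternates along the values of $\ell$, it is a signed sum of the $D$ interior threshold functions, plus the average of its two endpoint values. This is the usual threshold representation of parity, also used in [5]. The average is zero for odd $D$. For even $D$ it is supplied by the constant feature $m=D+1$. So $\chi$ lies in the span of the saturated features, with $\|a^*\|\le\sqrt{D+1}$.

Apply Lemma 9, decreasing $\tau$ by a polynomial factor if necessary. Averaged over $(\gamma_1,\gamma_2)$, the total failure probability is $D^{-k_1}+O(1/P)\le D^{-k}$. Some fixed pair attains this bound, and it defines a deterministic schedule. ∎

### C.3 General Targets

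*Proof of Theorem 3.* Here $n=D+1$ is odd. Apply Proposition 1 with

$$
r=D^{-c_k},\qquad P=\lceil r^{-5}\rceil,\qquad K=P^3,\qquad\alpha=s^{-3}.
$$

Except with probability $O(D^{-k})$, its conclusion holds and $\min_j|g_j|\ge P^{-2}$. Since $|\sigma\cdot\tilde x|\ge1$, every preactivation has magnitude at least $P/2-1\ge D$, and $\phi_j=\operatorname{sgn}(g_j)M_\sigma$. The projection of $y$ is $b_\sigma M_\sigma$, where $b_\sigma=\mathbb E[yM_\sigma]$.

Apply Lemma 9 with $A=2\alpha\sqrt P$ and a sufficiently small inverse-polynomial $\tau$. With $b=\sum_j\operatorname{sgn}(g_j)a_j^T$, we obtain

$$
\|f-bM_\sigma\|_\infty\le\mathrm{poly}(D)e^{-D},\qquad|b-b_\sigma|\le2D^{-k}.
$$

The last noise vector adds to $b$ an independent Gaussian of inverse-polynomial variance. Hence $|b|\ge e^{-D/2}$ except with exponentially small probability. In that case $\operatorname{sgn}f=\operatorname{sgn}(b)M_\sigma$, whose correlation with $y$ is at least $|b_\sigma|-4D^{-k}$.

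The failure events cost $O(D^{-k})$ in expectation. Running the construction with $k+1$ in place of $k$ completes the proof. ∎

*Proof of Corollary 4.* Let $S^\circ$ be whichever of $S$ and $S\cup\{0\}$ has odd size. Majority is an odd function, so

$$
b_\sigma=\sum_{S\subseteq[D]}\hat y(S)\,\widehat{\mathrm{Maj}}(S^\circ)\prod_{i\in S^\circ}\sigma_i .
$$

The characters in this sum are distinct, and therefore $\mathbb E_\sigma|b_\sigma|\ge|\hat y(S)|\,|\widehat{\mathrm{Maj}}(S^\circ)|$ for every $S$. For majority on $D+1$ bits and $|S^\circ|=2m+1$, the Fourier formula [14, Section 5.3] is

$$
|\widehat{\mathrm{Maj}}(S^\circ)|=\frac{\binom{D/2}{m}}{\binom{D}{2m}}\;2^{-D}\binom{D}{D/2}.
$$

This is inverse polynomial when $\min\{|S|,D-|S|\}\le C$. For $S=[D]$ it equals $(1+o(1))\sqrt{2/(\pi D)}$. ∎

## Appendix D. Alignment Bounds

**Lemma 10.** *Let $w\in\mathbb R^D$ be a centred isotropic Gaussian vector of any variance. For every $|\psi|\le1$, every $b\in\mathbb R$ and every nonempty $S\subseteq[D]$,*

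$$
\mathbb E_w\big(\mathbb E_x[\chi_S(x)\,\psi(w\cdot x+b)]\big)^2\le2^{1-|S|},\qquad\text{where }\chi_S(x)=\prod_{i\in S}x_i .
$$

*Proof.* The Hermite expansion gives

$$
\mathbb E_w[\psi(w\cdot x+b)\psi(w\cdot x'+b)]=\sum_{m\ge0}\lambda_m(x\cdot x'/D)^m,
$$

with $\lambda_m\ge0$ and $\sum_m\lambda_m\le1$. The quantity in the lemma is therefore $\sum_m\lambda_mp_m(S)$. Here $p_m(S)$ is the probability that $S$ is exactly the set of indices appearing an odd number of times among $m$ uniform draws from $[D]$. Its generating function is

$$
\sum_mp_m(S)\frac{(Du)^m}{m!}=\sinh^{|S|}(u)\cosh^{D-|S|}(u).
$$

Since $\cosh^2=1+\sinh^2$, removing two elements from $S$ cannot decrease any coefficient. Thus $p_m(S)\le p_m(S')$ for each of the $2^{|S|-1}$ subsets $S'\subseteq S$ with $|S\setminus S'|$ even. These probabilities sum to at most one. ∎

*Proof of Proposition 5.* Each $\chi\tilde x_i$ is a parity of degree at least $D-1$. Apply Lemma 10 to $\tanh$ and $\operatorname{sech}^2$, conditionally on the biases and the readout. This gives

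$$
\mathbb E_\theta\big\|\mathbb E_x[\chi\nabla_\theta f]\big\|^2\le2^{2-D}\big(P+(D+1)\,\mathbb E\|a\|^2\big). \tag{8}
$$

Each hidden neuron has alignment at most $2^{1-D}$. By Cauchy–Schwarz, the output has alignment at most $2^{1-D}P\,\mathbb E\|a\|^2$.

Compare the correlation-loss run with the process $\bar\theta^{t+1}=\bar\theta^t-\eta_t\xi^t$ from the same initialisation. Its input weights remain centred isotropic Gaussians, independent of the other parameters. So (8) holds at every time. By the chain rule, the relative entropy of its trajectory with respect to the correlation-loss trajectory is

$$
\frac1{2\tau^2}\sum_{t<T}\mathbb E\big\|\mathbb E_x[\chi\nabla_\theta f(\cdot\,;\bar\theta^t)]\big\|^2\le\mathrm{poly}(D)\,2^{-D}.
$$

Reflecting one input coordinate preserves the law of $f(\cdot\,;\bar\theta^T)$ and reverses the sign of $\chi$. The comparison process therefore has expected correlation zero. Pinsker's inequality gives the stated bound. ∎
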